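# Optimal Violation Exponents for Gaussian Bandits with a Pathwise Constraint

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Avner and Mannor require a bandit policy to keep its average penalty below a limit, with vanishing tolerance and vanishing failure probability. We determine how fast this probability can vanish for Gaussian arms with unknown means and variances, one of which is strictly feasible. Among policies that meet the requirement on all instances, the supremum of the exponential rate on a given instance is set by the arm fewest standard deviations from the limit, even if that arm is dominated. On binding instances with a unique optimum and no arm on the limit, we find the exact trade-off between the rate, the tolerance, and a safety reserve smaller than every positive margin. These rates are approached by policies that favor an instance-dependent arm. When the mean penalties are separated from the limit and the variances are bounded, we also find the exact worst-case trade-off over an explicit range of tolerances and reserves. It is attained by a policy that needs no knowledge of the arms.**

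## I. INTRODUCTION

This paper determines how reliably a learning agent can keep a running average penalty below a limit, and how much reward it must give up in return. The model is that of Avner and Mannor [2].

### A. Pathwise Constraints

In [2], which builds on [13], a cognitive radio repeatedly selects one of $K$ transmission profiles and observes a Gaussian reward and a Gaussian penalty. A policy is Probabilistically Constraint Satisfying (PCS) if the average penalty exceeds the limit $C_0$ by $f(t)$ with probability at most $g(t)$, where $f$ and $g$ vanish.

For their algorithm, Avner and Mannor state logarithmic regret, $f(t)=O(1/t)$, and a polynomial $g(t)$ that is never below $3t^{-3/2}$. They give no lower bound. An agent that knows the arms and ignores reward can make $g$ exponentially small by always playing the safest arm. We ask how much of this exponent survives learning and the pursuit of reward.

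### B. Constrained Bandits and Tail Bounds

Logarithmic regret under budget constraints is obtained in [4], [8], [9]. There, costs are bounded, and violations are prevented by stopping or by a risk-free null action. With Gaussian penalties no action is risk-free.

Liu et al. [11] combine regret $\tilde O(\sqrt t)$ with pathwise violation probability $e^{-\Omega(\sqrt t)}$, for bounded costs and a known Slater constant. Tails of the *regret* are studied in [5], [15], [17], and with a known target level in [7]. To our knowledge, the optimal exponent of the violation probability has not been determined, either instance by instance or under a reward requirement.

Our lower bounds use changes of measure in the tradition of [10]. The idea that an efficient policy can cheaply be led to overlook its best arm is central to [5].

### C. Steering Rules

Steering, that is, choosing actions by the position of the running average, goes back to [12]. Our policies steer with the cumulative slack earned by each arm.

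Playing the arm with the largest cumulative slack is the satisficing rule of [18]. In a symmetric Bayesian problem it is the myopic rule of [6], whose stochastic optimality is studied in [3], [14]. Dividing a loss budget among the arms is the idea behind the EXPLOIT policies of [16]. These works have a single payoff. Here a second, reward-seeking rule spends the slack, and our violation bounds hold whatever that rule does.

### D. Results

Let $m_k$ be $C_0$ minus the mean penalty of arm $k$, and let $\sigma_k^2$ be its penalty variance. We assume that some $m_k$ is positive. We allow a tolerance $\varepsilon$ above $C_0$, and we compare reward with the optimum for the tightened limit $C_0-b$.

1. On every instance, the supremum over PCS policies of the violation exponent at $\varepsilon=0$ is $\Lambda=\min_k m_k^2/(2\sigma_k^2)$. The minimum runs over *all* arms, whereas an informed agent obtains the maximum over the feasible arms.

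2. On a binding instance with a unique optimum and no $m_k$ in $[0,b]$, requiring sublinear regret changes the supremum to
$$\max_{\alpha\ge0}\Big[\alpha\varepsilon+\min\Big\{\Lambda,\ \max_k\big(\alpha m_k-\tfrac12\alpha^2\sigma_k^2\big),\ b\alpha\Big\}\Big].$$
Requiring logarithmic regret costs nothing more.

3. Over the instances with $|m_k|\ge a$ and $\sigma_k\le\sigma$, for $\varepsilon\le a/2$ and $2b+\varepsilon\le a$, the best worst-case exponent is
$$\frac1{\sigma^2}\min\Big\{2(a-b)(b+\varepsilon),\ \frac{(2K-1)a^2}{2K^2}+\frac{a\varepsilon}K\Big\}.$$
Here regret must be sublinear whenever the optimum is unique. One policy attains this value, with logarithmic regret on those instances, without knowing $a$, $\sigma$ or $\varepsilon$.

Section II fixes the model. Section III proves the lower bounds, and Section IV gives policies that match them. Examples follow in Section V, and open questions in Section VI.

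## II. FORMULATION AND OPTIMAL EXPONENTS

There are $K\ge2$ arms. At step $t=1,2,\dots$ the agent picks an arm $k_t$, using its past observations and private randomness. Given $k_t=k$, it observes a Gaussian reward $r_t$ with mean $\mu_k$ and an independent penalty $c_t\sim N(C_0-m_k,\sigma_k^2)$. All variances are positive, and only $K$ and $C_0$ are known.

We call $m_k$ the *margin* of arm $k$. The arm is *good* if $m_k>0$ and *bad* if $m_k<0$. Every instance $\nu$ is assumed to have a good arm.

Let $\hat c_t$ be the average penalty, and define the slack by
$$X_t=C_0-c_t,\qquad Q_t=\sum_{\tau\le t}X_\tau=t(C_0-\hat c_t).$$
Let $N_k(t)$ be the number of plays of arm $k$ up to step $t$, and let $S_k(t)$ be their contribution to $Q_t$. The letter $C$ denotes constants that do not depend on time and may change from line to line.

*Definition 1:* A policy is PCS if on every instance there are $f(t),g(t)\to0$ with $\mathbb P\{\hat c_t-C_0\ge f(t)\}\le g(t)$.

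Equivalently, the negative part of $Q_t/t$ tends to zero in probability on every instance.

*Definition 2:* The violation exponent of a policy $\pi$ at tolerance $\varepsilon\ge0$ is
$$\mathcal E_\pi(\nu,\varepsilon)=\liminf_{t\to\infty}-\frac1t\ln\mathbb P_\nu\{\hat c_t>C_0+\varepsilon\}.$$

*Definition 3:* For a *reserve* $0\le b<\max_k m_k$, let
$$r^*(b)=\max\Big\{\sum_kp_k\mu_k:\ p\text{ a probability vector},\ \sum_kp_km_k\ge b\Big\}.$$
The $b$-regret is $R_t^b=t\,r^*(b)-\mathbb E\sum_{\tau\le t}r_\tau$.

The expected regret of [2] is $R_t^0$. By linear programming duality there is a $\lambda\ge0$ such that the gaps $\Delta_k=r^*(b)-\mu_k-\lambda(m_k-b)$ are nonnegative and vanish on the optimal support. Therefore
$$R_t^b=\sum_k\Delta_k\,\mathbb EN_k(t)+\lambda\,\mathbb E[Q_t-bt].\tag{1}$$

*Definition 4:* An instance is *binding* if every arm of maximal mean reward is bad. It is *$b$-regular* if no margin lies in $[0,b]$ and the program defining $r^*(b)$ has a unique solution.

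On a binding instance $r^*(b)<\max_k\mu_k$, so $\lambda>0$. On a $b$-regular instance the solution has one of two forms.

- It is a single arm $j$ with $m_j>b$ and strictly largest mean reward. Then $\lambda=0$, and we put $i=j$.
- It mixes arms $i,j$ with $m_i<b<m_j$ and $\mu_i>\mu_j$. All other arms lie strictly below the line through these two in the margin-reward plane.

We call $(i,j)$ the *plan*. Both forms are given by strict inequalities, so all nearby mean vectors have the same plan.

We now name the exponents that will prove optimal. Put
$$\Lambda=\min_k\frac{m_k^2}{2\sigma_k^2},\qquad H_k(\beta)=\beta m_k-\tfrac12\beta^2\sigma_k^2,\qquad H=\max_kH_k,$$
$$\Phi_\nu(b,\varepsilon)=\max_{\alpha\ge0}\big[\alpha\varepsilon+\min\{\Lambda,H(\alpha),b\alpha\}\big].\tag{2}$$
The three terms are the limits imposed by learning, by noise and by reward. We write $\Phi_\nu(\infty,\varepsilon)$ when the last term is omitted. Since $H_k(m_k/\sigma_k^2)\ge\Lambda$ for every $k$, we have $\Phi_\nu(\infty,0)=\Lambda$.

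For $a,\sigma>0$, let $\mathcal D(a,\sigma)$ be the class of instances with $|m_k|\ge a$ and $\sigma_k\le\sigma$ for all $k$, and put
$$\Psi(b,\varepsilon)=\frac1{\sigma^2}\min\Big\{2(a-b)(b+\varepsilon),\ \frac{(2K-1)a^2}{2K^2}+\frac{a\varepsilon}K\Big\}.\tag{3}$$

## III. LOWER BOUNDS

*Theorem 1:* Let $\pi$ be PCS, let $\nu$ be any instance, and let $\varepsilon\ge0$.

(a) $\mathcal E_\pi(\nu,\varepsilon)\le\Phi_\nu(\infty,\varepsilon)$. Moreover, every pair $f,g$ satisfying Definition 1 on $\nu$ obeys $\liminf_t-t^{-1}\ln g(t)\le\Lambda$.

(b) If $\nu$ is binding, $0\le b<\max_km_k$, and $R_t^b\le o(t)$ on $\nu$, then $\mathcal E_\pi(\nu,\varepsilon)\le\Phi_\nu(b,\varepsilon)$.

The proof finds two ways in which the agent can be left with little slack. The following lemma turns either of them into a violation.

*Lemma 2:* Fix any policy and instance. Suppose that $\varepsilon,q,\gamma,\alpha,\Gamma\ge0$ satisfy:

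(i) for every $\xi>0$ and all large $s$, $\mathbb P\{Q_s\le(q+\xi)s\}\ge e^{-(\gamma+\xi)s}$;

(ii) $\gamma+\alpha(q+\varepsilon)\le\Gamma$;

(iii) $\beta\varepsilon+H(\beta)\le\Gamma$ for all $\beta\ge\alpha$.

Then $\mathcal E_\pi(\nu,\varepsilon)\le\Gamma$.

*Proof:* Fix $\xi>0$. For each arm choose $\beta_k\ge\alpha$ such that
$$v_k:=\beta_k\sigma_k^2-m_k-\varepsilon>0,\qquad(\beta_k-\alpha)v_k\le\xi.$$
Either $\beta_k=\alpha$ works, or a value slightly above $(m_k+\varepsilon)/\sigma_k^2$ does. By (iii),
$$\tfrac12\beta_k^2\sigma_k^2=\beta_k\varepsilon+H_k(\beta_k)+\beta_kv_k\le\Gamma+\xi+\alpha v_k.\tag{4}$$

Let $\mathbb P'$ agree with $\mathbb P$ up to step $s$, and give arm $k$ the margin $m_k-\beta_k\sigma_k^2$ afterwards. Put $Y_t=Q_t+\varepsilon t$, so that a violation is the event $Y_t<0$. For $t>s$ we have $Y_t-Y_{t-1}=-v_{k_t}+\zeta_t$, where $\zeta_t$ is centered Gaussian noise under $\mathbb P'$. The log-likelihood ratio of $\mathbb P'$ to $\mathbb P$ at time $t$ is
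$$L_t=\sum_{s<\tau\le t}\big(\tfrac12\beta_{k_\tau}^2\sigma_{k_\tau}^2-\beta_{k_\tau}\zeta_\tau\big).$$

Let $T=\min\{t\ge s:Y_t<0\}$, and fix an integer $A$ with $(A-1)\min_kv_k>q+\varepsilon+\xi$. For large $s$, apply Doob's inequality given the history up to $s$. With $\mathbb P'$-probability at least $1/2$, all partial sums of $\zeta_\tau$ and of $\beta_{k_\tau}\zeta_\tau$ over $(s,As]$ are at most $s^{2/3}$ in absolute value.

Suppose that this happens and that $Q_s\le(q+\xi)s$. Then $T\le As$. Since either $T=s$ or $Y_{T-1}\ge0$,
$$\sum_{s<\tau\le T}v_{k_\tau}\le(q+\varepsilon+\xi)s+Cs^{2/3}.$$
With (4) and (ii), this gives
$$L_T\le(\Gamma+\xi)T-(\gamma+\xi)s+\alpha\xi s+Cs^{2/3}.\tag{5}$$

By (i), there is therefore a $t\in[s,As]$ such that $T=t$ and (5) hold together with $\mathbb P'$-probability at least $e^{-(\gamma+\xi)s}/(2As)$. This event is determined by the first $t$ steps. Changing measure on it yields
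$$\mathbb P\{Y_t<0\}\ge\exp\big(-(\Gamma+\xi+\alpha\xi)t-o(t)\big).$$
Let $s\to\infty$ and then $\xi\to0$. ■

*Proof of Theorem 1:* We verify (i) for two pairs $(q,\gamma)$, and then choose $\alpha$.

**Stage 1 - hiding all arms but one:** Let arm $k$ attain the minimum in $\Lambda$. For $\delta\in(0,1)$, let $\nu'$ give margin $\delta$ to arm $k$ and margin $-1$ to all other arms, leaving rewards and variances unchanged. Under $\nu'$,
$$Q_s=\delta N_k(s)-(s-N_k(s))+o_P(s).$$
The policy is PCS on $\nu'$. Hence, with probability tending to one, $s-N_k(s)\le2\delta s$ and $Q_s\le2\delta s$.

Under $\nu'$, the log-likelihood ratio of $\nu'$ to $\nu$ equals
$$\sum_lN_l(s)\frac{(m_l-m_l')^2}{2\sigma_l^2}+o_P(s).$$
With probability tending to one it is thus at most $(\Lambda+C\delta)s$, where $C$ does not depend on $\delta$. Consequently, for large $s$,
$$\mathbb P_\nu\{Q_s\le2\delta s\}\ge\tfrac12e^{-(\Lambda+C\delta)s}.$$
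So (i) holds with $(q,\gamma)=(0,\Lambda)$.

**Stage 2 - spending the slack:** In case (b) we have $\lambda>0$, so (1) gives $\mathbb EQ_s\le bs+o(s)$. Also $\operatorname{Var}Q_s\le Cs^2$. By Cantelli's inequality,
$$\mathbb P\{Q_s\le\mathbb EQ_s+1\}\ge\frac1{1+Cs^2}.$$
So (i) holds with $(q,\gamma)=(b,0)$. This stage does not use the PCS property.

**Stage 3 - choice of $\alpha$:** Let $\varphi(\alpha)=\Lambda$ in case (a), and $\varphi(\alpha)=\min\{\Lambda,b\alpha\}$ in case (b). Let $\Gamma$ be the corresponding value of $\Phi_\nu$.

The set $\{\alpha\ge0:H(\alpha)\ge\varphi(\alpha)\}$ is compact. In case (a) it contains $m_k/\sigma_k^2$ for each good arm, and in case (b) it contains $0$. Let $\alpha$ be its largest element.

By (2), $\alpha\varepsilon+\varphi(\alpha)\le\Gamma$, which is (ii) for one of the available pairs. For $\beta>\alpha$ we have $H(\beta)<\varphi(\beta)$, so (2) gives $\beta\varepsilon+H(\beta)\le\Gamma$. By continuity this also holds at $\beta=\alpha$. Lemma 2 now proves both bounds on $\mathcal E_\pi$.

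Finally, for any $\varepsilon>0$ we eventually have $f(t)\le\varepsilon$. Thus $\liminf_t-t^{-1}\ln g(t)\le\Phi_\nu(\infty,\varepsilon)$. The maximizers in (2) stay bounded as $\varepsilon\to0$, so the right side tends to $\Lambda$. ■

Theorem 1 applies even to a policy designed with $\nu$ in mind. A policy that must do well wherever the good arm is located faces a further limit.

*Theorem 3:* Let $0\le\varepsilon\le a/2$ and $0\le2b\le a-\varepsilon$. If $R_t^b\le o(t)$ on every $b$-regular instance of $\mathcal D(a,\sigma)$, then
$$\inf_{\nu\in\mathcal D(a,\sigma)}\mathcal E_\pi(\nu,\varepsilon)\le\Psi(b,\varepsilon).$$
The bound by the second term of (3) holds for every policy.

*Proof:* Rescale so that $\sigma=1$. In instance $\nu_l$, arm $l$ has margin $a$ and all others have margin $-a$. In each of these $K$ instances, all variances equal one and $\mu_k=k$.

**Stage 1 - the first term:** The instance $\nu_1$ is binding and $b$-regular. By Stage 2 of the previous proof, (i) holds with $(q,\gamma)=(b,0)$. Take $\alpha=2(a-b)$ and $\Gamma=\alpha(b+\varepsilon)$. Then $H(\alpha)=\alpha b$. The function $\beta\varepsilon+H(\beta)$ decreases for $\beta\ge a+\varepsilon$, and $\alpha\ge a+\varepsilon$. So Lemma 2 applies.

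**Stage 2 - a long descent:** Let $\mathbb P_0$ be the law obtained when all margins are zero. Under it $Q_s\sim N(0,s)$, whatever the policy. By Jensen's inequality, on the history up to $s$,
$$\frac1K\sum_l\frac{d\mathbb P_{\nu_l}}{d\mathbb P_0}=\frac1K\sum_le^{2aS_l(s)-aQ_s-a^2s/2}\ge e^{-a(1-2/K)Q_s-a^2s/2}.$$
Put $\kappa=a/K$ and $v=a-\kappa$. The Gaussian tail gives
$$\frac1K\sum_l\mathbb P_{\nu_l}\{Q_s<-vs\}\ge e^{s[(a-2\kappa)v-a^2/2-v^2/2]-o(s)}=e^{-s(\kappa^2/2+2\kappa v)-o(s)}.$$

**Stage 3 - a slow recovery:** Take $s=\lceil t(1+\varepsilon/v)/2\rceil$. Then $s\le t$, because $\varepsilon\le a/2\le v$.

Under each $\nu_l$, the total noise in steps $s+1,\dots,t$ is $N(0,t-s)$ and independent of the history up to $s$. With probability at least $e^{-\kappa^2(t-s)/2-o(t)}$ it is at most $-\kappa(t-s)$, and then $Q_t-Q_s\le v(t-s)$. Together with $Q_s<-vs$, this forces $Q_t<-\varepsilon t$. Hence
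$$\frac1K\sum_l\mathbb P_{\nu_l}\{Q_t<-\varepsilon t\}\ge e^{-t[\kappa^2/2+\kappa(v+\varepsilon)]-o(t)}.$$
The bracket equals the second term of (3). Some $l$ attains at least the average for infinitely many $t$, which proves the claim. ■

## IV. PROPOSED ALGORITHM

Our policy lets a learner act while the slack is above the reserve line. Below the line it plays the arm with the largest index. There are two versions of the index:

- The *global* version uses $I_k(\tau)=S_k(\tau)$. For uniform notation we set $w_k=1$.
- The *local* version has positive weights $w_k$ that sum to one. It uses $I_k(\tau)=(S_k(\tau)-S_k(s))/w_k$, where $s$ is the most recent step taken by the learner.

**Algorithm 1** Steering by earned slack, with reserve $b\ge0$

> **for** $t=1,2,\dots$ **do**
>
> &emsp;**if** $Q_{t-1}\ge b(t-1)$ **then** take a *free step*: play the arm chosen by Algorithm 2.
>
> &emsp;**else** take a *recovery step*: play an arm that maximizes $I_k(t-1)$.

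Let $V_t$ count the free steps $\tau\le t$ with $Q_\tau<b\tau$. Each of them starts a *recovery period*. The learner uses confidence intervals of the type in [1], and threshold control as in [8], [9]. Its threshold is $V_t$, so it needs no tuning.

**Algorithm 2** The learner at a free step $t$

> 1: Let $n$ be the number of completed exploration rounds. A round consists of one exploration step on each arm.
>
> 2: If $n\ge2+10\ln t$, form a box around the $2K$ sample means, using the first $n$ exploration samples of each arm. The half-width in each coordinate is $5\hat\sigma\sqrt{(\ln t)/n}$, where $\hat\sigma^2$ is that coordinate's unbiased sample variance.
>
> 3: If the box was formed and all its points have the same plan $(i,j)$, play $j$ when $Q_{t-1}-b(t-1)<V_{t-1}$, and play $i$ otherwise.
>
> 4: In all other cases, take an exploration step on the next arm in cyclic order.

*Theorem 4:* Consider the local version, with any rule at the free steps.

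(a) For every instance $\nu$, all $b,\varepsilon\ge0$ and every $\xi>0$, there are weights for which $\mathcal E_\pi(\nu,\varepsilon)\ge\Phi_\nu(b,\varepsilon)-\xi$.

(b) Uniform weights give $\mathcal E_\pi(\nu,0)\ge\Lambda$ on every instance that has equal penalty variances and satisfies
$$\min_k|m_k|\le\min\Big\{2b,\ \frac1K\sum_k\max(m_k,0)\Big\}.$$

*Theorem 5:* Consider the global version, with any rule at the free steps. Let $\nu\in\mathcal D(a,\sigma)$ and $0\le b<a$. There is a $C=C(\nu,a,\sigma,b)$ such that, for all $t\ge1$ and all $\varepsilon\ge0$,
$$\mathbb P\{\hat c_t>C_0+\varepsilon\}\le Ct^3e^{-t\Psi(b,\varepsilon)}.$$

Both proofs show that a violation makes one of polynomially many exponential martingales large. We need two lemmas.

Fix $t$, and let $s\le t$ be the last free step. It exists because step 1 is free. Define
$$J=\max_{\tau\le t}|X_\tau|,\qquad\ell=\min_{s\le\tau\le t}\max_kI_k(\tau).$$
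Let $u$ be the last time in $[s,t]$ at which this minimum is attained, and put $F=Q_t-Q_u$.

*Lemma 6:* In both versions:

(a) $Q_s\ge b(s-1)-J$, and $I_k(u)\le\ell$ for all $k$.

(b) An arm played in $(s,t]$ has $I_k(s)\ge\ell$. An arm played in $(s,u]$ has $I_k(u)\ge\ell-J/w_k$.

(c) At most one arm is played in $(u,t]$, and $F\ge0$.

*Proof:* Part (a) follows from the definitions. Just before any play in $(s,t]$, the chosen arm has the largest index, which is at least $\ell$. Applying this to an arm's first play after $s$, and to its last play up to $u$, gives (b).

For (c), suppose $u<t$. The arm played at step $u+1$ has index $\ell$ at time $u$. After $u$ the largest index exceeds $\ell$, while the other arms have indices at most $\ell$ until they are played. By induction the same arm remains the unique leader, and its final index exceeds $\ell$. ■

*Lemma 7:* Let $\beta_{\tau,k}$ be deterministic numbers with $|\beta_{\tau,k}|\le A$, and let
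$$M=\sum_{\tau\le t}\big[H_{k_\tau}(\beta_{\tau,k_\tau})-\beta_{\tau,k_\tau}X_\tau\big].$$
Then $\mathbb P\{M\ge z-AJ\}\le Cte^{-z}$ for all real $z$, where $C=C(\nu,A)$.

*Proof:* For a play of arm $k$ we have $\mathbb Ee^{-\beta X}=e^{-H_k(\beta)}$. So $e^M$ is the density of a probability measure $\mathbb P'$. Under it, each $X_\tau$ is conditionally Gaussian with bounded mean and variance. Thus
$$\mathbb Ee^{M+AJ}\le\sum_{\tau\le t}\mathbb E'e^{A|X_\tau|}\le Ct.$$
Markov's inequality completes the proof. ■

*Proof of Theorem 4:* We derive a general bound and then specialize it twice.

**Stage 1 - a general bound:** Suppose that $\eta\in\mathbb R$ and $\beta,\beta'\in\mathbb R^K$ satisfy
$$H_k(\beta_k)\ge\eta,\quad H_k(\beta_k')\ge\eta\quad\text{for all }k,\qquad\alpha_w:=\sum_kw_k\beta_k\ge\max\{0,\max_k\beta_k'\}.\tag{6}$$
We claim that
$$\mathcal E_\pi(\nu,\varepsilon)\ge\alpha_w\varepsilon+\min\{\eta,b\alpha_w\}.\tag{7}$$

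All local indices vanish at time $s$, so $\ell\le0$. By Lemma 6, every arm satisfies
$$w_k\ell-J\le S_k(u)-S_k(s)\le w_k\ell.\tag{8}$$
Hence $Q_t\ge b(s-1)+\ell+F-(K+1)J$, and a violation implies
$$\ell+F\le-\varepsilon t-b(s-1)+(K+1)J.$$

Give arm $k$ the coefficient $0$ on $(0,s]$, the coefficient $\beta_k$ on $(s,u]$, and the coefficient $\beta_k'$ on $(u,t]$. By (6), (8) and Lemma 6(c),
$$\sum_\tau\beta_{\tau,k_\tau}X_\tau\le\alpha_w(\ell+F)+J\sum_k|\beta_k|.$$
On a violation we therefore have
$$M\ge\eta(t-s)+\alpha_w\big(\varepsilon t+b(s-1)\big)-CJ\ge t\big[\alpha_w\varepsilon+\min\{\eta,b\alpha_w\}\big]-b\alpha_w-CJ.$$
Each possible value of $(s,u)$ defines one deterministic array. Lemma 7 and a union bound over at most $t^2$ arrays prove (7).

**Stage 2 - a favored arm:** Let $\alpha$ be a maximizer in (2). Put $\eta=\min\{\Lambda,H(\alpha)\}-\xi$ and $\beta_k'=m_k/\sigma_k^2$, so that $H_k(\beta_k')\ge\Lambda>\eta$.

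Let $\bar\alpha$ be the largest number with $H(\bar\alpha)\ge\eta$, and let arm $k^\circ$ attain $H(\bar\alpha)$. Since $H>\eta$ at $\alpha$ and at every $\beta_k'$, the number $\bar\alpha$ strictly exceeds all of them.

Set $\beta_{k^\circ}=\bar\alpha$, and $\beta_k=\beta_k'$ for the other arms. When $w_{k^\circ}$ is close enough to one, (6) holds and $\alpha_w\ge\alpha$. Then (7) proves (a).

**Stage 3 - uniform weights:** Let $a=\min_k|m_k|$, and let $\sigma^2$ be the common variance. Take $\eta=\Lambda$ and
$$\beta_k=\frac{m_k+\sqrt{m_k^2-a^2}}{\sigma^2},\qquad\beta_k'=\frac{m_k-\sqrt{m_k^2-a^2}}{\sigma^2}.$$
These are the roots of $H_k=\Lambda$. Because $\sqrt{m_k^2-a^2}\ge|m_k|-a$, we have $\sigma^2\beta_k\ge2\max(m_k,0)-a$ and $\sigma^2\beta_k'\le a$. The hypothesis gives $\alpha_w\ge a/\sigma^2$ and $b\alpha_w\ge\Lambda$. So (6) holds, and (7) proves (b). ■

*Proof of Theorem 5:* Rescale so that $\sigma=1$, and suppose that $Q_t<-\varepsilon t$. We distinguish whether a bad arm is played in $(s,t]$.

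**Stage 1 - no bad arm is played:** Use the coefficient $\alpha=2(a-b)$ on $(s,t]$, and zero before. Good arms satisfy $H_k(\alpha)\ge\alpha b$. Hence
$$M\ge\alpha b(t-s)-\alpha(Q_t-Q_s)\ge\alpha(b+\varepsilon)t-\alpha b-\alpha J.$$
By Lemma 7 and a union bound over $s$, this case has probability at most $Ct^2e^{-2(a-b)(b+\varepsilon)t}$.

**Stage 2 - a bad arm is played:** Let $G$ and $B$ be the sets of good and bad arms. Each has between $1$ and $K-1$ elements. Write $Z_k=S_k(s)$ and $U_k=S_k(u)$. Let $h$ be a bad arm with the largest $Z_h$.

Lemma 6 gives $\sum_kZ_k\ge-J$, $Z_h\ge\ell$, and $U_k\le\ell$ for all $k$. It also gives $Z_k-U_k\le Z_h-\ell+J$ for $k\in B$. Therefore
$$\begin{aligned}-\sum_BU_k+\sum_G(U_k-Z_k)&=\sum_GU_k+\sum_B(Z_k-U_k)-\sum_kZ_k\\&\le|G|\ell+|B|(Z_h-\ell)+KJ\\&\le(K-1)Z_h-(K-2)\min(\ell,0)+KJ.\end{aligned}\tag{9}$$
The last step uses $|B|\le K-1$, together with $|G|\le K-1$ if $\ell\ge0$ and $|G|\ge1$ if $\ell<0$.

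**Stage 3 - choice of coefficients:** Let $e_k$ be the sign of $m_k$, and fix a good arm $k^\circ$ in advance. Define multipliers $\rho_{\tau,k}$ by starting from $1$ and adding

- $2$ for every good arm on $(s,u]$;
- $2K-2$ for arm $h$ on $(0,s]$;
- $2K-4$ for arm $k^\circ$ on $(0,u]$, only if $\ell<0$.

All multipliers lie in $[1,2K-1]$. Since $F\ge0$, we have $\sum_\tau e_{k_\tau}X_\tau\le Q_t-2\sum_BU_k$. Adding the three contributions, and then using (9) and $U_{k^\circ}\le\ell$, gives
$$\begin{aligned}\sum_\tau e_{k_\tau}\rho_{\tau,k_\tau}X_\tau&\le Q_t-2\sum_BU_k+2\sum_G(U_k-Z_k)-(2K-2)Z_h+(2K-4)U_{k^\circ}\mathbf 1\{\ell<0\}\\&\le Q_t+2KJ.\end{aligned}$$

Put $\kappa=a/K$ and $\beta_{\tau,k}=\kappa e_k\rho_{\tau,k}$. The concave function $\rho\mapsto\rho\kappa a-\rho^2\kappa^2/2$ equals $\eta:=(2K-1)a^2/(2K^2)$ at both $\rho=1$ and $\rho=2K-1$. Hence $H_k(\beta_{\tau,k})\ge\eta$ throughout, and
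$$M\ge(\eta+\kappa\varepsilon)t-2aJ.$$

The array is determined by $s$, $u$, $h$ and whether $\ell<0$, so there are at most $2Kt^2$ arrays. By Lemma 7, this case has probability at most $Ct^3e^{-(\eta+\kappa\varepsilon)t}$. Adding the bound of Stage 1 completes the proof. ■

It remains to show that these policies satisfy the hypotheses of the lower bounds.

*Theorem 8:* For every $b\ge0$, the global version and every local version of Algorithm 1, run with Algorithm 2, are PCS. On every $b$-regular instance they satisfy $R_t^b\le C\ln t$ for $t\ge2$, where $C$ depends on the instance, $b$ and the weights.

*Proof:* Stage 1 proves the PCS property. The remaining stages bound the terms of (1). Fix a good arm $k^\circ$.

**Stage 1 - constraint satisfaction:** Let $\Xi=\max_{k,\tau\le t}|S_k(\tau)-m_kN_k(\tau)|$. By Doob's inequality, $\Xi$ is $O_P(\sqrt t)$, and hence so is $J$. By Lemma 6,
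$$Q_t\ge-J-\sum_k\big(S_k(s)-S_k(u)\big).$$

In the local version, $\ell\ge I_{k^\circ}(u)\ge-2\Xi/w_{k^\circ}$. By (8), the sum is at most $2\Xi/w_{k^\circ}+KJ$.

In the global version, an arm with $m_k\ge0$ contributes at most $2\Xi$ to the sum. A bad arm has $S_k(s)\le\Xi$, and $\ell\ge S_{k^\circ}(u)\ge-\Xi$. By Lemma 6(b) it contributes at most $2\Xi+J$.

In both versions $Q_t\ge-O_P(\sqrt t)$, so the policy is PCS.

From now on the instance is $b$-regular, with plan $(i,j)$. Write $\tilde X_\tau=X_\tau-b$ and $\tilde Q_\tau=Q_\tau-b\tau$. The mean of $\tilde X$ is positive for good arms and negative for all others, which are bad.

**Stage 2 - exceptional steps:** Call a free step *exceptional* if it explores or uses a wrong plan. Let $O_t$ count these steps.

For one coordinate with variance $\sigma^2$, the chi-square Chernoff bound gives $\mathbb P\{\hat\sigma<\sigma/2\}\le e^{-0.3(n-1)}$. This is at most $\tau^{-3}$ when $n\ge2+10\ln\tau$. The sample mean errs by more than $2.5\sigma\sqrt{(\ln\tau)/n}$ with probability at most $2\tau^{-3}$. A union bound over coordinates and over $n\le\tau$ shows that step $\tau$ uses a wrong plan with probability at most $6K\tau^{-2}$.

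Choose $\delta>0$ such that all mean vectors within $2\delta$ of the truth, coordinatewise, have plan $(i,j)$. Except with probability $Ce^{-n/C}$, after $n$ rounds all sample means are within $\delta$ of the truth and all $\hat\sigma$ are at most twice their true values. If also $n\ge C\ln t$ for a large enough $C$, round $n+1$ does not start by time $t$. Summing over $n$ and $\tau$ gives $\mathbb EO_t\le C\ln t$.

**Stage 3 - the number of recovery periods:** Choose $\vartheta,\chi>0$ such that $\mathbb Ee^{-\vartheta\tilde X}\le1-\chi$ for every good arm. Put $y_\tau=\min\{1,e^{-\vartheta\tilde Q_\tau}\}$.

In a recovery step, neither $y$ nor $V$ increases. In a free step, $V$ increases with conditional probability at most $Cy_{\tau-1}$, by Markov's inequality. In such a step the conditional drift of $y$ is at most $-\chi y_{\tau-1}$ for a good arm, and at most $Cy_{\tau-1}$ for a bad arm.

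For a large constant $A$, the process $V+Ay$ therefore has nonpositive drift, except at free plays of bad arms. There its drift is at most $Cy_{\tau-1}$. Such a play is either exceptional or has $\tilde Q_{\tau-1}\ge V_{\tau-1}$. In the latter case $y_{\tau-1}\le1/t$ once $V$ has reached $\vartheta^{-1}\ln t$. Summing the drifts from that stopping time to $t$ gives
$$\mathbb EV_t\le\vartheta^{-1}\ln t+1+A+C(\mathbb EO_t+1)\le C\ln t.$$

**Stage 4 - the number of recovery steps:** Let $W_t^+$ and $W_t^-$ count the recovery steps on good and bad arms. Let $T_k(n)$ be the sum of the first $n$ slack increments of arm $k$. We count from time zero in the global version, and from the start of the recovery period in the local version.

Play number $n+1$ of a bad arm $k$ can be a recovery step only if
$$T_k(n)/w_k\ge\inf_{n'\ge0}T_{k^\circ}(n')/w_{k^\circ}.$$
The left side is a Gaussian walk with negative drift, and the right side has an exponential lower tail. So these probabilities are summable in $n$. Apply this once in the global version, and conditionally at the start of each period in the local version. In both cases $\mathbb EW_t^-\le C(1+\mathbb EV_t)$.

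Next choose $L>0$ such that $\mathbb E\min(\tilde X,L)\ge\chi'>0$ for every good arm. Consider a recovery period that starts at $\tilde Q=-D$. The sum of $\min(\tilde X_\tau,L)$ over its steps up to time $t$ is at most $D+L$, because $\tilde Q$ is negative before the last of them.

For Gaussian $\tilde X$, the mean excess $\mathbb E[-\tilde X-q\mid-\tilde X>q]$ is bounded over $q\ge0$. So the expected sum of the deficits $D$ is at most $C\,\mathbb EV_t$. It follows that
$$\chi'\,\mathbb EW_t^+-C\,\mathbb EW_t^-\le C\,\mathbb EV_t,$$
and hence $\mathbb E(W_t^++W_t^-)\le C\ln t$.

**Stage 5 - the regret:** An arm with $\Delta_k>0$ is played only in exceptional steps and recovery steps. So the first term of (1) is at most $C\ln t$. If $i=j$, then $\lambda=0$ and we are done.

Otherwise, let $s'$ be the last step up to $t$ with $\tilde Q_{s'-1}<V_{s'-1}$, or $0$ if there is none. Every later step is free, and is either exceptional or a play of $i$. Let $\Sigma_n$ be the sum of $\tilde X_\tau$ over the non-exceptional free plays of $i$ in $(n,t]$. Then
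$$\tilde Q_t\le V_t+\max_{\tau\le t}|\tilde X_\tau|+\sum_{\tau\le t\text{ exceptional}}|\tilde X_\tau|+\max_{0\le n\le t}\Sigma_n.$$

Whether a step is exceptional is determined before its outcome is drawn. So each of the first three terms has expectation at most $C\ln t$. Since arm $i$ is bad, there is a $\vartheta'>0$ with $\mathbb Ee^{\vartheta'\Sigma_n}\le1$ for all $n$. This gives $\mathbb E\max_n\Sigma_n\le\ln(t+1)/\vartheta'$. Thus $\mathbb E\tilde Q_t\le C\ln t$, and (1) completes the proof. ■

We can now collect the matching bounds.

*Corollary 9:*

(a) On every instance, the supremum of $\mathcal E_\pi(\nu,\varepsilon)$ over PCS policies is $\Phi_\nu(\infty,\varepsilon)$. At $\varepsilon=0$ it is $\Lambda$.

(b) Let $\nu$ be binding and $b$-regular. The supremum over PCS policies with $R_t^b\le o(t)$ on $\nu$ is $\Phi_\nu(b,\varepsilon)$. It is unchanged if we require $R_t^b\le O(\ln t)$ on every $b$-regular instance.

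(c) Let $0\le\varepsilon\le a/2$ and $0\le2b\le a-\varepsilon$. Among the policies of Theorem 3, the largest worst-case exponent over $\mathcal D(a,\sigma)$ is $\Psi(b,\varepsilon)$. The global version of Algorithm 1 attains it.

*Proof:* Parts (a) and (b) follow from Theorems 1, 4 and 8. For (a), note that $\Phi_\nu(b,\varepsilon)\to\Phi_\nu(\infty,\varepsilon)$ as $b\to\infty$. Part (c) follows from Theorems 3, 5 and 8. ■

## V. EXAMPLES

The values below are computed from (2) and (3), with unit variances.

*A dominated arm.* Take two arms whose (margin, reward) pairs are $(1,1)$ and $(-1,2)$. For $b\le1/2$, a reserve $b$ costs $b/2$ in average reward, and the optimal exponent at $\varepsilon=0$ is $2b(1-b)$. At $b=1/2$ this equals the informed exponent $1/2$.

Now add the arm $(0.01,0)$. It is dominated, and it changes neither the optimal reward nor the informed exponent. Yet no PCS policy can now have an exponent above $5\cdot10^{-5}$ at $\varepsilon=0$, even one that ignores reward and is designed for this instance. Pruning dominated arms, as in [2], cannot remove their effect on reliability.

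*The price of not favoring an arm.* Take $K=40$, the size of the experiment in [2], and $a=1$. Each instance in the proof of Theorem 3 has $\Lambda=1/2$. The best worst-case exponent at $\varepsilon=0$ is only $79/3200\approx0.025$, so no policy attains $\Lambda$ on all instances. This value is reached at $b=a/(2K)=1/80$, and a larger reserve does not improve it.

With $b=0$, which is the regret criterion of [2], the best worst-case exponent is $2\varepsilon$ up to $\varepsilon=1/80$. From there to $\varepsilon=1/2$ its slope is $1/40$.

*Many random arms.* Let the margins be independent and uniform on $[-1,1]$. As $K\to\infty$, $\min_k|m_k|\to0$ and $K^{-1}\sum_k\max(m_k,0)\to1/4$. Fix any $b>0$. By Theorem 4(b), with probability tending to one, the policy with uniform weights attains the optimal exponent $\Lambda$ exactly. This statement concerns reliability only, since such instances need not be $b$-regular.

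## VI. CONCLUSIONS AND FUTURE WORK

The failure probability in the model of [2] can be made exponentially small. Its optimal exponent is limited by the arm nearest to the constraint, by the noise, and by the reward that the agent insists on. We determined the resulting trade-off for each binding regular instance, and in the worst case over separated instances within the range of Theorem 3.

Our bounds are sharp on the exponential scale only. They do not settle the polynomial regime $f(t)=O(1/t)$ with $b=0$, where the exponent on binding instances is zero. We also leave open the trade-off with reward on non-binding instances, the set of exponents that one policy can attain on all instances at once, and the case of several constraints.
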